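# Johnson–Lindenstrauss embedding for noisy vectors and subspaces: how much noise hashing needs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shao showed that additive Gaussian noise of relative size $\sigma$ per coordinate allows a 1-hashing matrix with $m=O(\epsilon^{-2}\log(1/\delta))$ rows to preserve the norm of an arbitrary vector in $\mathbb R^n$. At fixed distortion $\epsilon$, that theorem needs $\sigma^2n\gtrsim\log^2(1/\delta)$. We reduce the requirement to $\sigma^2n\gtrsim\epsilon^{-1}(1+\log(1/\delta)/\log m)$, and we extend the result to subspaces and to sub-Gaussian noise. In high dimensions, the new noise level is of optimal order among all sign matrices with one non-zero per column. For Gaussian noise we also find the worst-case distortion with its leading constant, both for single vectors and for large subspaces. It has a phase transition: 1-hashing is asymptotically as accurate as a dense Gaussian matrix above an explicit noise level, and strictly less accurate below it.

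## 1 Introduction

Random linear maps can lower the dimension of data while nearly preserving its Euclidean geometry. The benchmark is the following form of the Johnson–Lindenstrauss (JL) lemma.

**Lemma 1.1** ([15, 23]). *Let $\epsilon,\delta\in(0,1/2)$, and let $S\in\mathbb R^{m\times n}$ have independent $N(0,1/m)$ entries, with $m\ge C\epsilon^{-2}\log(1/\delta)$. Then each fixed $x$ satisfies $(1-\epsilon)\|x\|^2\le\|Sx\|^2\le(1+\epsilon)\|x\|^2$ with probability at least $1-\delta$.*

Matrices with a single non-zero per column are far cheaper to apply.

**Definition 1.1.** A *1-sparse sign matrix* is an $m\times n$ matrix whose columns lie in $\Xi=\{\pm e_1,\dots,\pm e_m\}$. It is a *1-hashing matrix* (or CountSketch) if its columns are independent and uniform on $\Xi$.

Write $p=\log(1/\delta)$. With $m=\Theta(\epsilon^{-2}p)$ rows, 1-hashing has the guarantee of Lemma 1.1 for vectors with $\nu(x):=\|x\|_\infty/\|x\|\le\bar\nu$, where the best threshold satisfies [11]
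$$\bar\nu^{-2}\asymp\epsilon^{-1}\max\{p,\ p^2/\log^2(e/\epsilon)\}.$$

Shao [19] observed that noise can replace this assumption. The input is $\tilde x=x+\sigma\|x\|r$ with $r$ standard Gaussian, and $\|x\|^2$ is estimated by $\|S\tilde x\|^2/(1+\sigma^2n)$. To give error $O(\epsilon)$ with failure probability $O(\delta)$ for every $x$, the main theorem of [19] requires
$$\sigma^2n\gtrsim\bar\nu^{-2}\qquad\text{and}\qquad n\gtrsim\bar\nu^{-2}\log(n/\delta).\tag{1.1}$$
That paper gives no lower bound on the noise, and lists subspaces and non-Gaussian noise as further directions.

We determine how much noise is needed, and we work with subspaces from the start. Let $U\in\mathbb R^{n\times d}$ have orthonormal columns, let $\sigma>0$, and set
$$\tilde U=U+\sigma R,$$
where $R$ is independent of $S$ and has independent entries of mean zero and variance one. The noisy version of $x=Uv$ is $\tilde x=\tilde Uv$. If $R$ is Gaussian, each $\tilde x$ has the law considered in [19], and $d=1$ is exactly that model. The *distortion* $\mathcal E$ is the least $\epsilon$ such that
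$$(1-\epsilon)\|x\|^2\le\frac{\|S\tilde x\|^2}{1+\sigma^2n}\le(1+\epsilon)\|x\|^2\qquad\text{for all }x\in\operatorname{range}(U).$$

Throughout, $0<\delta\le1/e$ and $d+p\le m\le n$. Our results use the quantities
$$\ell=\log\frac d\delta,\quad \gamma=\sqrt{\frac{d+p}m},\quad \kappa=\log\frac{e\ell}{\gamma^2},\quad \Lambda=\frac\ell\kappa,\quad \theta=\frac1{1+\sigma^2n},\quad \tau=\theta\Lambda .$$
Here $\gamma$ is the scale of the distortion of a Gaussian matrix. We will see that $\Lambda$ is the factor by which hash collisions can inflate a squared norm. For $d=1$ we have $\kappa=\log m+O(1)$.

**Theorem 1.1.** *Let $S$ be a 1-hashing matrix, and let the entries of $R$ have sub-Gaussian norm at most $K_0$. For every $U$, with probability at least $1-\delta$,*
$$\mathcal E\le C\left(\gamma+\frac{1+\Lambda}{1+\sigma^2n}+\frac{(d+p)\log(m/\delta)}n\right),\tag{1.2}$$
*where $C$ depends only on $K_0$. If $n\ge m\log(m/\delta)$, then on the same event*
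$$\mathcal E\le C\gamma+\frac{2\|U^TS^TSU-I\|}{1+\sigma^2n}.\tag{1.3}$$

So $m=O(\epsilon^{-2}(d+p))$ rows give distortion $\epsilon\in(0,1)$ as soon as
$$\sigma^2n\gtrsim\frac1\epsilon\left(1+\frac{\ell}{\log(e\ell/\epsilon)}\right)\qquad\text{and}\qquad n\gtrsim\frac{(d+p)\log(m/\delta)}\epsilon.\tag{1.4}$$
For $d=1$, both conditions are weaker than their counterparts in (1.1). At fixed $\epsilon$, the noise requirement falls from $p^2$ to $p/\log p$.

The next two theorems concern sequences of parameters with
$$\Lambda\to\infty,\qquad \frac{n}{m\log(m/\delta)}\to\infty,\tag{1.5}$$
and with $\sigma$ arbitrary. When $m\asymp\epsilon^{-2}(d+p)$, the first condition says that $d/\delta\to\infty$ and $1/\epsilon=(d/\delta)^{o(1)}$. Define the *worst-case distortion*
$$\epsilon_*=\inf\{\epsilon:\ \mathbb P(\mathcal E>\epsilon)\le\delta\text{ for every }U\}.$$

**Theorem 1.2.** *Let $S$ be a 1-hashing matrix, let $R$ be Gaussian, and assume (1.5). Then $\epsilon_*=\Theta(\gamma+\tau)$. Suppose also that either*

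*(a) $p=o(d)$, or*

*(b) $d=o(p)$ and $\gamma\to0$.*

*Then $\epsilon_*=(1+o(1))F(\gamma,\tau)$, where*
$$F(\gamma,\tau)=\begin{cases}2\gamma+\gamma^2,&\tau\le\gamma,\\ \tau+\gamma^2/\tau+\gamma^2,&\tau>\gamma.\end{cases}$$

In both cases, $2\gamma+\gamma^2$ is the asymptotic distortion of a dense Gaussian matrix. Thus 1-hashing matches it, leading constant included, if and only if
$$1+\sigma^2n\ge(1-o(1))\,\Lambda/\gamma.\tag{1.6}$$

A cleverer choice of positions and signs cannot reduce the order of the noise level in (1.4).

**Theorem 1.3.** *Let $R$ be Gaussian, let $\delta\le10^{-3}$, and assume (1.5). For every distribution of $S$ on 1-sparse sign matrices, $\epsilon_*\ge(1-o(1))\Lambda/(1+\sigma^2n)$.*

Section 2 proves the three theorems.

### 1.1 Related work

Hashing embeddings originate in [9, 24]. Their dependence on $\nu(x)$ was determined by Freksen, Kamma and Larsen [11], and by Jagadeesan [14] for several non-zeros per column. For $d=1$, the order $p/\log m$ of $\Lambda$ already appears in the noiseless moment bounds of [14], with an unspecified constant. Subspaces of small coherence are treated in [6, 8]. The noise model, inspired by smoothed analysis [21], is due to Shao [19], whose proof bounds $\nu(\tilde x)$ and then applies [11]. We instead condition on $S$ and treat signal and noise separately.

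Upper bounds on $\|SU\|$ at logarithmic column sparsity were obtained by Tikhomirov [22]. Heidary [13] proved the Nelson–Nguyen conjecture on sparse subspace embeddings, and that paper is the closest to ours in technique. With one non-zero per column, its moment bound gives $\|SU\|^2=O(\ell)$. Inserted into our Section 2.4, this would give (1.2) with $\ell$ in place of $1+\Lambda$.

We borrow two ideas from [13]. One is to write trace moments using operators on a finite tensor product (see also [2]). The other is the mechanism that makes the dimension and the moment order enter additively. The argument in [13] passes to independent entries and grades the space by degree. We keep the hashing distribution and grade by the number of collisions. This gains the factor $\kappa$ and gives the sharp bound $\|SU\|^2\le(1+o(1))\Lambda$.

The function $1+F$ is the familiar location of the top eigenvalue of a spiked random matrix [1, 3]. Sketches of data with a planted low-rank signal are analysed in [25]. In our setting all singular values of the signal are equal, and the sketch itself creates the spike. Our hard inputs are flat sparse vectors and random coordinate subspaces, as in [16, 18].

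## 2 Proof of the main results

We write $\|\cdot\|$ for Euclidean and operator norms, and $s_{\max},s_{\min}$ for extreme singular values. Constants $c,C>0$ may change from line to line. We begin with the standard tools.

**Concentration and nets.** Let $g$ be a standard Gaussian vector and $u\geq0$.

- **(T1)** If $f$ is $L$-Lipschitz, then $\operatorname{Var}f(g)\le L^2$ and $\mathbb P(f(g)>\mathbb Ef(g)+L\sqrt{2u})\le e^{-u}$ [5].
- **(T2)** If $a_b\ge0$, then $|\sum_ba_b(g_b^2-1)|\le2\|a\|\sqrt u+2\|a\|_\infty u$ with probability at least $1-2e^{-u}$ [17].
- **(T3)** Let $Y$ be a function of independent variables, and let $Y_i$ be its infimum over the $i$th variable. If $\sum_i(Y-Y_i)^2\le v$, then $\mathbb P(Y>\mathbb EY+u)\le e^{-u^2/(2v)}$ [5, Theorem 6.7].
- **(T4)** For $0<\eta<1/2$, the unit sphere of $\mathbb R^d$ has a subset $\mathcal V$ of size at most $(3/\eta)^d$ such that $\|A\|\le(1-2\eta)^{-1}\max_{v\in\mathcal V}|v^TAv|$ for all symmetric $A$ [23, Chapter 4].

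We also need a lower bound on a chi-square tail. By Stirling's formula, the density of $\chi_m^2/m$ at $y\ge1$ is at least $c\sqrt m\,y^{-1}e^{-m(y-1)^2/4}$. Integrating over an interval of length $m^{-1/2}$ gives
$$\mathbb P(\chi_m^2\ge m(1+x))\ge c\,e^{-(x\sqrt m+1)^2/4}\qquad(0\le x\le2).\tag{2.1}$$

**Gaussian comparison.** We use the inequalities of Slepian and Gordon [12] in the following form. Let $X_{v,u},Y_{v,u}$ be continuous centred Gaussian processes on a product of compact sets, with equal variances. Suppose $\mathbb EX_{v,u}X_{v',u'}\ge\mathbb EY_{v,u}Y_{v',u'}$, with equality when $v=v'$. Then, for every continuous deterministic $\psi$,
$$\mathbb E\max_{v,u}(X+\psi)\le\mathbb E\max_{v,u}(Y+\psi),\qquad \mathbb E\min_v\max_u(X+\psi)\ge\mathbb E\min_v\max_u(Y+\psi).$$

**Lemma 2.1.** *Fix $B\in\mathbb R^{m\times d}$ and a diagonal $W$ with $\|W\|^2\le w$. Let $G\in\mathbb R^{m\times d}$, $g\in\mathbb R^m$, $h\in\mathbb R^d$ be independent and standard Gaussian, and put $\Phi(v)=\|Bv+Wg\|+\sqrt w\,h^Tv$. Then*
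$$\mathbb Es_{\max}(B+WG)\le\mathbb E\max_{\|v\|=1}\Phi(v),\qquad \mathbb Es_{\min}(B+WG)\ge\mathbb E\min_{\|v\|=1}\Phi(v).$$

*Proof.* For unit $u,v$, take $\psi=u^TBv$, $X=u^TWGv+\sqrt w\,z$ and $Y=u^TWg+\sqrt w\,h^Tv$, where $z$ is an independent $N(0,1)$ variable. The covariances differ by $(w-\langle Wu,Wu'\rangle)(1-\langle v,v'\rangle)$. This is non-negative and vanishes when $v=v'$. ∎

### 2.1 The sketch of a noisy subspace

For a 1-sparse sign matrix $S$, let $N_b$ be the number of non-zeros in row $b$. Put
$$M=\sqrt\theta\,S\tilde U,\qquad B=\sqrt\theta\,SU,\qquad W=\operatorname{diag}\Big(\sqrt{(1-\theta)N_b/n}\Big).$$
Then $\mathcal E=\|M^TM-I\|$ and $\operatorname{tr}W^2=1-\theta$.

**Lemma 2.2.** *Conditionally on $S$, we have $M=B+WG$, where $G$ has independent entries of mean zero, variance one and sub-Gaussian norm at most $CK_0$. If $R$ is Gaussian, so is $G$.*

*Proof.* Set $G_{bj}=(SR)_{bj}/\sqrt{N_b}$, using fresh Gaussian variables when $N_b=0$. The entries are independent because the rows of $S$ have disjoint supports. Finally, $\theta\sigma^2=(1-\theta)/n$. ∎

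### 2.2 How far hashing can stretch a subspace

In this subsection $S$ is a 1-hashing matrix. The next lemma is the main step of the paper.

**Lemma 2.3.** *Let $q\ge1$ be an integer, $a_j=\sqrt{j+1}+\sqrt2$ and $\rho=6\sqrt{(d+q)/m}$. For every $U$,*
$$\mathbb E\operatorname{tr}\big[(U^TS^TSU)^q\big]\le d\left[\sum_{j=0}^q\binom qj\rho^ja_j^{\,q-j}\right]^2.$$

*Proof.* **Step 1: an operator model.** Let $\mu$ be the measure on $\Xi\cup\{0\}$ with mass $1$ at $0$ and mass $1/(2m)$ at each point of $\Xi$. Let $z_b$ be the $b$th coordinate function. Let $\omega$ equal $1$ at $0$ and $-1$ on $\Xi$. In $L^2(\mu)$ we have $\langle z_a,z_b\rangle=\mathbf 1_{a=b}/m$ and $\|\omega\|^2=2$. Define
$$T_b\varphi=\langle\omega,\varphi\rangle z_b,\qquad\text{so that}\qquad T_b^*\varphi=\langle z_b,\varphi\rangle\omega.$$

For $f$ on $\Xi$, let $\mathbb Ef$ be its uniform average and put $\mathcal Jf=f\mathbf 1_\Xi+(\mathbb Ef)\omega$. This function equals $\mathbb Ef$ at $0$ and $f-\mathbb Ef$ on $\Xi$. So $\mathcal J$ is an isometry from $L^2(\Xi)$ into $L^2(\mu)$, with $\mathcal J1=\mathbf 1_{\{0\}}$. Moreover,
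$$(z_b+T_b+T_b^*)\mathcal Jf=z_b(f-\mathbb Ef)+(\mathbb Ef)z_b+\mathbb E(z_bf)\,\omega=\mathcal J(z_bf).\tag{2.2}$$

Let $\mathcal H=L^2(\mu^{\otimes n})$. Its elements are functions of an $m\times n$ matrix $Z$ with columns in $\Xi\cup\{0\}$. Let $T_{bi}$ be $T_b$ acting on column $i$. Operators on different columns commute. Write $u_i^T$ for the rows of $U$, and define $\mathbf X:\mathcal H^d\to\mathcal H^m$ by
$$(\mathbf Xf)_b=\sum_i(Z_{bi}+T_{bi}+T_{bi}^*)\varphi_i,\qquad \varphi_i=u_i^Tf.$$
Note that $\sum_i\|\varphi_i\|^2=\|f\|^2$.

Each operator $Z_{bi}+T_{bi}+T_{bi}^*$ is self-adjoint. Hence, by (2.2), $\mathcal J^{\otimes n}$ intertwines multiplication by $SU$ with $\mathbf X$, and multiplication by $(SU)^T$ with $\mathbf X^*$. For $v\in\mathbb R^d$ it follows that
$$\mathbb E\,v^T(U^TS^TSU)^qv=\big\|\underbrace{\cdots\mathbf X\mathbf X^*\mathbf X}_{q\text{ factors}}(v\mathbf 1_{Z=0})\big\|^2.\tag{2.3}$$

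Let $\mathcal H_q$ consist of the functions supported on matrices with at most $q$ non-zero columns. Each summand of $\mathbf X$ changes at most one column, so all functions arising in (2.3) lie in $\mathcal H_q$. We may therefore compress $\mathbf X$, and each of its parts below, to $\mathcal H_q$.

**Step 2: three estimates.** Bessel's inequality gives $\sum_b\|T_{bi}^*\psi\|^2\le\frac2m\|\psi\mathbf 1_{\text{column }i\ne0}\|^2$. Summing over $i$,
$$\sum_{b,i}\|T_{bi}^*\psi\|^2\le\frac{2q}m\|\psi\|^2\qquad(\psi\in\mathcal H_q).\tag{2.4}$$
For $\psi_1,\dots,\psi_n\in\mathcal H_q$, commutation, Cauchy–Schwarz and (2.4) give
$$\sum_b\sum_{i\ne j}\langle T_{bi}\psi_i,T_{bj}\psi_j\rangle=\sum_b\sum_{i\ne j}\langle T_{bj}^*\psi_i,T_{bi}^*\psi_j\rangle\le\frac{2q}m\sum_i\|\psi_i\|^2.\tag{2.5}$$

Let $E_i(Z)$ be the indicator that column $i$ is non-zero and shares its row with another column. Put $\bar E_i=1-E_i$. For $\psi\in\mathcal H_q$,
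$$\sum_b\|E_iT_{bi}\psi\|^2\le\frac{2q}m\|\psi\|^2,\qquad \sum_b\|T_{bi}E_i\psi\|^2\le\frac qm\|\psi\|^2.\tag{2.6}$$
To see this, freeze all columns except the $i$th. They occupy at most $q$ rows, since otherwise $\psi$ vanishes on this fibre. So $\mu(E_i=1)\le q/m$. On the fibre, the two sums equal $\langle\omega,\psi\rangle^2\mu(E_i=1)$ and $\langle E_i\omega,\psi\rangle^2$, and Cauchy–Schwarz gives (2.6).

**Step 3: grading by collisions.** Let $\mathsf c(Z)$ be the number of non-zero columns of $Z$ minus the number of non-zero rows. Setting column $i$ to zero lowers $\mathsf c$ by exactly $E_i$. Split $\mathbf X=\mathbf X_0+\mathbf X_1$ according to the two brackets in
$$Z_{bi}+T_{bi}+T_{bi}^*=\big[Z_{bi}+\bar E_iT_{bi}\bar E_i\big]+\big[E_iT_{bi}\bar E_i+T_{bi}E_i+T_{bi}^*\big].$$
Then $\mathbf X_0$ preserves $\mathsf c$, while $\mathbf X_1$ changes it by at most one. The same holds for their adjoints. We bound the operators given by the five terms in turn.

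1. The term $Z_{bi}$ gives multiplication by $ZU$. Since $\|Z\|^2$ is the largest number of non-zeros in a row, $\|ZU\|^2\le\mathsf c(Z)+1$.

2. The function $\bar E_iT_{bi}\bar E_i\varphi_i$ is supported where $Z_{bi}$ is the only non-zero in row $b$. For fixed $b$, these supports are disjoint. The squared norm of the output is therefore at most $\sum_{i,b}\|T_{bi}\bar E_i\varphi_i\|^2\le2\|f\|^2$.

3. For $E_iT_{bi}\bar E_i$, put $\psi_i=\bar E_i\varphi_i$. If $i\ne j$, then $E_i=E_j=1$ wherever $T_{bi}\psi_i$ and $T_{bj}\psi_j$ are both non-zero. So the cross terms are exactly those in (2.5). With (2.6) for the diagonal terms, the squared operator norm is at most $4q/m$.

4. For $T_{bi}E_i$, apply (2.5) with $\psi_i=E_i\varphi_i$, together with (2.6). The squared operator norm is at most $3q/m$.

5. For $T_{bi}^*$, consider the adjoint $y\mapsto\sum_{i,b}u_iT_{bi}y_b$ on $\mathcal H_q^m$. In its squared norm, the terms with equal column indices contribute
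$$\sum_i\|u_i\|^2\sum_b\|T_{bi}y_b\|^2\le\frac{2d}m\|y\|^2.$$
Let $V_j$ be the $m\times m$ array with entries $(V_j)_{ab}=T_{bj}^*y_a$. By commutation, the other terms sum to $\sum_{i\ne j}\langle u_i,u_j\rangle\langle V_j,V_i^T\rangle$. The off-diagonal part of $UU^T$ is a difference of two positive semidefinite contractions, so its norm is at most one. The sum is therefore at most $\sum_j\|V_j\|^2\le\frac{2q}m\|y\|^2$, by (2.4). The squared operator norm is at most $2(d+q)/m$.

By items 1 and 2, $\mathbf X_0$ and $\mathbf X_0^*$ have norm at most $a_j$ on functions supported on $\{\mathsf c\le j\}$. By items 3–5, $\|\mathbf X_1\|\le\rho$.

**Step 4: expansion.** Expand the product in (2.3), with $v$ a unit vector. In a word with $j$ factors of type $\mathbf X_1$, every intermediate function is supported on $\{\mathsf c\le j\}$. The word thus contributes a vector of norm at most $\rho^ja_j^{q-j}$. There are $\binom qj$ such words. Summing (2.3) over an orthonormal basis of $\mathbb R^d$ completes the proof. ∎

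**Lemma 2.4.** *The following bounds hold uniformly in $U$.*

*(i) $\mathbb P(\|SU\|^2>C(1+\Lambda))\le\delta/4$.*

*(ii) If $\Lambda\to\infty$, then $\mathbb P(\|SU\|^2\ge a\Lambda)\le d\,e^{-(a-o(1))\ell}$ for each fixed $a>0$.*

*(iii) $\mathbb P(\|SU\|_F>4\sqrt d)\le e^{-d}$.*

*Proof.* Let $L\ge1$ be real. The function $x\mapsto\log a_x$ is concave. Its derivative at $L$ is $s=1/(2a_L\sqrt{L+1})$, and $1-3/\sqrt L\le2sL\le1$. Hence, for $0\le j\le q$,
$$(a_j/a_L)^{q-j}\le e^{s(j-L)(q-j)}\le e^{-sLq}\,e^{j(q/(2L)+1/2)}.$$
Insert this into Lemma 2.3, then apply the binomial theorem, $1+x\le e^x$ and Markov's inequality. Since $\sqrt L\le a_L\le\sqrt L+2$ and $12\sqrt e<20$,
$$\mathbb P(\|SU\|\ge\sqrt L+2)\le d\exp\left\{-q\left[1-\frac3{\sqrt L}-20\sqrt{\frac{d+q}{mL}}\,e^{q/(2L)}\right]\right\}.\tag{2.7}$$

Take $q=\lceil\beta\ell\rceil$ and $L\ge K\Lambda$. We have $d+q\le(1+\beta)(d+p)$ and $\gamma^2=e\ell e^{-\kappa}$, so
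$$\sqrt{\frac{d+q}{mL}}\,e^{q/(2L)}\le\sqrt{\frac{e(1+\beta)\kappa}K}\,\exp\left\{-\frac\kappa2\Big(1-\frac{\beta+1/\ell}K\Big)\right\}.$$

For (i), take $\beta=6$ and $L=K(1+\Lambda)$ with $K$ a large absolute constant. The bracket in (2.7) is then at least $1/2$, and $de^{-3\ell}\le\delta/4$.

For (ii), fix $0<\beta<K<a$ and take $L=K\Lambda$. Both $\ell$ and $\kappa$ tend to infinity, so the bracket tends to one. Also $(\sqrt L+2)^2\le a\Lambda$ eventually. Now let $\beta\uparrow a$.

For (iii), note that $\mathbb E\|SU\|_F^2=d$. Write $\|SU\|_F=\langle V,SU\rangle$ with $\|V\|_F=1$. Changing column $i$ of $S$ lowers $\|SU\|_F$ by at most $2\|Vu_i\|$, and $\sum_i\|Vu_i\|^2=1$. Apply (T3) with $v=4$ and $u=3\sqrt d$. ∎

### 2.3 A subspace that attains the bound

Under (1.5) we have
$$\ell,\kappa,m\to\infty,\qquad\kappa=o(\ell),\qquad m^{-1/2}=o(\gamma),\qquad\theta=o(\tau).\tag{2.8}$$

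**Lemma 2.5.** *Assume (1.5) and fix $a\in(0,1)$. For every distribution of $S$ on 1-sparse sign matrices, there is a $U$ with*
$$\mathbb P(\|SU\|^2\ge a\Lambda)\ge1-\exp\big(-d\,e^{-(a+o(1))\ell}\big).$$
*The right side is at least $e^{-(a+o(1))\ell}$. If $\delta\le\delta_0$ for a constant $\delta_0$, it is also at least $(1-o(1))\delta/\delta_0$.*

*Proof.* By averaging, it suffices to give one distribution of $U$ for which the bound holds for every fixed $S$.

Put $L=\lceil a\Lambda\rceil$ and $k=\lfloor n/(2m)\rfloor$. Eventually $L\le\ell$ and $k\ge\max\{2L,n/(4m)\}$. Cut the support of each row of $S$ into blocks of size $k$. At most $n/2$ indices are left over, so there are at least $m$ blocks. A uniform index in $[n]$ lands in a given block, and avoids any $L$ prescribed indices, with probability at least $1/(8m)$. If $x$ is a sum of $L$ distinct coordinate vectors from one block, with signs matching those of $S$, then $\|Sx\|^2=L\|x\|^2$.

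Suppose $L\le d$. Draw $d$ independent uniform indices, and choose $U$ whose range contains the corresponding coordinate vectors. We have $mL/d\le2\ell/\gamma^2\le e^\kappa$. So a given block receives at least $L$ distinct indices with probability at least
$$\binom dL(8m)^{-L}\Big(1-\frac1{2m}\Big)^d\ge\frac12(8e^\kappa)^{-L}=:\pi=e^{-(a+o(1))\ell}.$$
These events are increasing functions of disjoint sets of multinomial counts, and such counts are negatively associated [10]. The probability that none occurs is therefore at most $(1-\pi)^m\le e^{-d\pi}$.

Suppose $L>d$. Draw $L$ independent uniform indices and signs, and choose $U$ whose range contains the signed sum of the coordinate vectors. With probability at least $(16m)^{-L}$, the indices are distinct, lie in the first block, and have matching signs. Here $m\le2\ell/\gamma^2\le e^\kappa$ and $d\le\ell=e^{o(\ell)}$. So this probability is at least $de^{-(a+o(1))\ell}$.

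The second claim follows from $1-e^{-y}\ge y/2$ on $[0,1]$. For the third, write $de^{-(a+o(1))\ell}=K\delta$, where $K\to\infty$. By concavity, $1-e^{-K\delta}\ge(\delta/\delta_0)(1-e^{-K\delta_0})$. ∎

### 2.4 Proof of Theorem 1.1

Put $k=d+p$, $\lambda=k\log(m/\delta)/n$ and $\Delta=\|U^TS^TSU-I\|$.

We first control the row counts. By Chernoff's bound, $\max_bN_b\le N_*:=C(n/m+\log(m/\delta))$ except with probability $\delta/4$. Let $Y_i$ be the number of earlier columns that use the same row as column $i$, so that $\sum_bN_b^2=n+2\sum_iY_i$. Given the earlier columns, $Y_i$ has mean at most $n/m$. Since $e^y\le1+2y$ on $[0,1]$,
$$\mathbb E\exp\Big(\sum_i\min\{Y_i,N_*\}/N_*\Big)\le\exp\big(2n^2/(mN_*)\big).$$
Outside a further event of probability $\delta/4$, we thus have $\sum_iY_i\le2n^2/m+N_*\log(4/\delta)$. Consequently,
$$k\|W\|^2\le\frac{kN_*}n\le C(\gamma^2+\lambda),\qquad k\operatorname{tr}W^4\le5\gamma^2+6\Big(\frac{kN_*}n\Big)^2.$$

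Condition on such an $S$. By Lemma 2.2,
$$M^TM-I=\theta(U^TS^TSU-I)+(B^TWG+G^TWB)+\big(G^TW^2G-(1-\theta)I\big).$$
For a unit vector $v$, the entries of $Gv$ are independent and sub-Gaussian, with mean zero and variance one. Apply Hoeffding's and Bernstein's inequalities [23, Chapter 2] to the quadratic forms of the last two terms at $v$. With probability at least $1-4e^{-u}$, their absolute values are at most
$$C\|B\|\|W\|\sqrt u\qquad\text{and}\qquad C\big(\sqrt{u\operatorname{tr}W^4}+u\|W\|^2\big).$$
Take $u=Ck$ and use (T4) with $\eta=1/4$. Since $\|B\|^2\le\theta(1+\Delta)$, except with probability $\delta/4$ we get
$$\mathcal E\le\theta\Delta+C\sqrt{\theta(1+\Delta)(\gamma^2+\lambda)}+C(\gamma+\lambda).\tag{2.9}$$

By Lemma 2.4(i), $1+\Delta\le C(1+\Lambda)$ except with probability $\delta/4$. The arithmetic–geometric mean inequality now gives (1.2). If $n\ge m\log(m/\delta)$, then $\lambda\le\gamma^2$, and the middle term of (2.9) is at most $\theta\Delta+C\gamma$. This gives (1.3). ∎

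### 2.5 Proof of Theorem 1.2

We use (2.8) throughout. Note that $F\asymp\gamma+\tau$ and
$$F(\gamma,\tau)=\gamma^2+\max_{0\le\alpha\le1}\{2\alpha\gamma+(1-\alpha^2)\tau\}.\tag{2.10}$$
Put $\xi=3\sqrt{m\log(m/\delta)/n}=o(1)$. Call $S$ *balanced* if $|mN_b/n-1|\le\xi$ for all $b$. By Chernoff's bound, this fails with probability at most $2m(\delta/m)^3=o(\delta)$. For balanced $S$,
$$w_0I\preceq W^2\preceq wI,\qquad w_0=\frac{(1-\theta)(1-\xi)}m,\qquad w=\frac{1+\xi}m.$$

**Upper bound in case (a).** Fix $\eta\in(0,1)$. By Lemma 2.4, outside an event of probability $o(\delta)$, the matrix $S$ is balanced, $\|B\|^2\le(1+\eta)\tau$ and $\|B\|_F^2\le16\theta d$. Condition on such an $S$.

Let $t=(1+\eta)\max\{\gamma,\tau\}$ and $A=B^TB/t$. Then $0\preceq A\preceq I$ and $\operatorname{tr}A\le16d/\Lambda=o(d)$. In the notation of Lemma 2.1, put
$$\zeta=\big|\|Wg\|^2-(1-\theta)\big|+2\|B^TWg\|.$$
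Then $\mathbb E\zeta\le\sqrt{2w}+8\sqrt{w\theta d}=o(\gamma\sqrt{1+\tau})$.

For a unit vector $v$, write $a=v^TAv$. Since $\|(I-A)v\|^2\le1-a$,
$$1-\theta-\zeta\le\|Bv+Wg\|^2\le1+ta+\zeta,\qquad h^Tv\le\|Ah\|+\|h\|\sqrt{1-a}.$$
Therefore
$$\Phi(v)\le\sqrt{1+ta}+\gamma\sqrt{1-a}+\frac\zeta2+\sqrt w\|Ah\|+\big|\sqrt w\|h\|-\gamma\big|.$$
By Cauchy–Schwarz, the first two terms sum to at most $\sqrt{(1+t)(1+\gamma^2/t)}\le\sqrt{1+(1+\eta)F}$. The last two have expectation $o(\gamma)$, because $\operatorname{tr}A=o(d)$ and $wd=(1+o(1))\gamma^2$. In the other direction, $\Phi(v)\ge1-\theta-\zeta-\sqrt w\|h\|$.

The singular values of $M$ are $\sqrt w$-Lipschitz in $G$, and $\sqrt{2w\log(4/\delta)}=o(\gamma)$. By Lemma 2.1 and (T1), except with probability $\delta/2$,
$$s_{\max}(M)\le\sqrt{1+(1+\eta)F}+o(\gamma\sqrt{1+\tau}),\qquad s_{\min}(M)\ge1-\gamma-o(\gamma+\tau).$$
Square the first bound, and apply $1-s^2\le2(1-s)$ to the second. This gives $\mathcal E\le(1+\eta+o(1))F$, and $\eta$ was arbitrary.

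**Upper bound in case (b).** Here the failure probability must be shared between the hashing and the noise. Fix an integer $J\ge4$ and put $\eta=1/J$. We have $\ell=(1+o(1))p$, and the net in (T4) has $e^{o(p)}$ points.

Given a balanced $S$ and a unit vector $v$, write $Mv=Bv+Wg$ with $g$ standard Gaussian. Let $0\le y\le2$. Except with probability $2e^{-yp}$,
$$2|\langle Bv,Wg\rangle|\le2\|B\|\sqrt{2wyp}\le\eta\|B\|^2+2wyp/\eta.$$
Apply (T2) to $\|Wg\|^2$, using $\operatorname{tr}W^4\le w$ and $wp=(1+o(1))\gamma^2=o(\gamma)$. A union bound over the net shows that, except with conditional probability $e^{-(y-o(1))p}$,
$$(1-2\eta)\mathcal E\le(1+\eta)\|B\|^2+2\gamma\sqrt y+o(\gamma+\tau).\tag{2.11}$$

For $j=0,\dots,J$, the event $j\eta\le\|B\|^2/\tau<(j+1)\eta$ has probability at most $e^{-(j\eta-o(1))p}$, by Lemma 2.4(ii). On this event use (2.11) with $y=1+\eta-j\eta$. Each $j$ contributes a failure probability of at most $e^{-(1+\eta-o(1))p}=o(\delta)$. The remaining event $\|B\|^2\ge(1+\eta)\tau$ also has probability $o(\delta)$. Outside these failures, (2.10) with $\alpha^2=1-j\eta$ gives $\mathcal E\le F+(C\sqrt\eta+o(1))(\gamma+\tau)$. Let $J\to\infty$.

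**Lower bounds.** Fix $\alpha\in(0,1)$ and $0<\eta<1-\alpha^2$. We prove, under (1.5) alone, that
$$\epsilon_*\ge d/m+2\alpha\sqrt{d/m}+(1-\alpha^2-\eta)\tau-o(\gamma+\tau)\qquad\text{if }d\ge p,\tag{2.12}$$
$$\epsilon_*\ge2\alpha\sqrt{p/m}+(1-\alpha^2-\eta)\tau-o(\gamma+\tau)\qquad\text{if }p\ge d.\tag{2.13}$$
For balanced $S$, put $W_1=(W^2-w_0I)^{1/2}$, so that $\operatorname{tr}W_1^2=1-\theta-mw_0$. Conditionally on $S$, the matrix $M$ has the law of $B+\sqrt{w_0}G_0+W_1G_1$, with $G_0,G_1$ independent and standard Gaussian.

*Proof of (2.12).* Here $d\to\infty$. Take $U$ from Lemma 2.5 with $a=1-\eta$ and $\delta_0=1/e$. Eventually, with probability at least $2\delta$, the matrix $S$ is balanced and $\|B\|^2\ge s:=(1-\eta)\tau$. Condition on such an $S$.

Jensen's inequality for the largest eigenvalue of $M^TM$ gives
$$\mathbb E\|M\|^2\ge\operatorname{tr}W_1^2+\mathbb E\|B+\sqrt{w_0}G_0\|^2.$$
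The last expectation is convex in $B$ and invariant under orthogonal maps on either side. By flipping signs in a singular value decomposition, $B_0=\sqrt s\,e_1e_1^T$ lies in the convex hull of the orbit of $B$. So replacing $B$ by $B_0$ cannot increase the expectation.

Apply Householder bidiagonalisation to $B_0+\sqrt{w_0}G_0$, beginning with the first column, as in [20, 4]. Each reflection leaves the unexposed entries independent and Gaussian. We obtain an upper bidiagonal $d\times d$ matrix $H$ with the same singular values and independent entries, where
$$\mathbb EH_{11}^2=s+mw_0,\qquad H_{ii}\sim\sqrt{w_0}\,\chi_{m-i+1}\ \ (i\ge2),\qquad H_{i,i+1}\sim\sqrt{w_0}\,\chi_{d-i}.$$
Let $J=\lfloor\sqrt d\rfloor$. The leading $J\times J$ block of $\mathbb EHH^T$ is tridiagonal. Its diagonal entries are at least $s\mathbf 1_{i=1}+w_0(m+d-2J)$, and its off-diagonal entries are $(1-o(1))w_0\sqrt{md}$.

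Test this block on the unit vector $y$ proportional to $(\alpha^i)_{i\le J}$. It has $y_1^2\ge1-\alpha^2$ and $\sum_iy_iy_{i+1}\to\alpha$. Hence
$$\mathbb E\|M\|^2\ge1+d/m+2\alpha\sqrt{d/m}+(1-\alpha^2)s-o(\gamma+\tau).$$
By (T1) and Chebyshev's inequality, $\|M\|\ge(\mathbb E\|M\|^2)^{1/2}-3\sqrt w$ with conditional probability at least $3/4$. Since $\sqrt{w(1+\tau)}=o(\gamma+\tau)$, the last displayed lower bound then holds for $\|M\|^2$ itself. The overall probability is at least $3\delta/2$, which proves (2.12).

*Proof of (2.13).* Here $p\to\infty$ and $\ell=(1+o(1))p$. Take $U$ from Lemma 2.5 with $a=1-\alpha^2-\eta$. With probability at least $e^{-(a+o(1))p}$, the matrix $S$ is balanced and $\|Bv\|^2\ge a\tau$ for some unit $v$. Condition on such an $S$, and write $Mv=Bv+\sqrt{w_0}g_0+W_1g_1$.

By (2.1), $\|g_0\|^2\ge m(1+2\alpha\sqrt{p/m})$ with probability at least $e^{-(\alpha^2+o(1))p}$. Independently, $\|W_1g_1\|^2\ge\operatorname{tr}W_1^2-2\sqrt w$ with probability at least $1/2$, by Chebyshev's inequality. Both events are symmetric under sign changes. At the cost of a factor $1/4$, we may therefore also require
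$$\langle Bv,g_0\rangle\ge0\qquad\text{and}\qquad\langle Bv+\sqrt{w_0}g_0,W_1g_1\rangle\ge0.$$
Then $\|Mv\|^2\ge1+a\tau+2\alpha\sqrt{p/m}-o(\gamma+\tau)$. The overall probability is at least $e^{-(1-\eta+o(1))p}>\delta$, which proves (2.13).

**Conclusion.** Taking $\alpha=1/2$ and $\eta=1/4$ gives $\epsilon_*\ge(1/2-o(1))(\gamma+\tau)$. Together with Theorem 1.1, this shows $\epsilon_*=\Theta(\gamma+\tau)$.

In case (a), $d/m=(1+o(1))\gamma^2$. In case (b), $p/m=(1+o(1))\gamma^2$ and $\gamma^2=o(\gamma)$. The expression maximised in (2.10) is $2(\gamma+\tau)$-Lipschitz in $\alpha$. Applying (2.12) or (2.13) on a finite grid of values of $\alpha$, and letting $\eta$ and the mesh tend to zero, gives $\epsilon_*\ge(1-o(1))F$. ∎

### 2.6 Proof of Theorem 1.3

Fix $\eta\in(0,1)$, and take $U$ from Lemma 2.5 with $a=1-\eta$ and $\delta_0=10^{-3}$. With probability at least $(1000-o(1))\delta$, some unit $v$ has $\|Bv\|^2\ge(1-\eta)\tau$. Condition on such an $S$, and write $Mv=Bv+Wg$.

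The variable $Y=\|Wg\|^2-(1-\theta)$ is a sum of independent centred terms of kurtosis $15$, so $\mathbb EY^4\le15(\mathbb EY^2)^2$. By the Cauchy–Schwarz and Hölder inequalities,
$$\mathbb P(Y\ge0)\ge\frac{(\mathbb E|Y|)^2}{4\mathbb EY^2}\ge\frac{(\mathbb EY^2)^2}{4\mathbb EY^4}\ge\frac1{60}.$$
By symmetry, $Y\ge0$ and $\langle Bv,Wg\rangle\ge0$ hold together with probability at least $1/120$. In that case $\mathcal E\ge(1-\eta)\tau-\theta=(1-\eta-o(1))\tau$. The overall probability eventually exceeds $\delta$, and $\eta$ was arbitrary. ∎

## 3 Discussion and conclusion

Hashing turns the noise into a nearly isotropic dense random matrix, and it inflates the squared norm of the signal by a factor of at most about $\Lambda$. The noise only has to dominate this inflation. A bound on $\nu(\tilde x)$ ignores the fact that the signal carries only a fraction $\theta$ of the energy, which explains the loss in (1.1).

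**Discussion on Theorem 1.1.** For $N$ arbitrary vectors at fixed distortion, a union bound reduces the required value of $\sigma^2n$ from order $\log^2N$ to order $\log N/\log\log N$.

Inputs that are already flat need less noise, and the hypothesis in [19] reflects this: it implies $\theta\nu(x)^2\le\bar\nu^2$. When $n\ge m\log(m/\delta)$, (1.3) recovers this case too, up to constants. Let $x$ be a unit vector, and extend $S$ by independent columns. Take a flat vector $z$ on sufficiently many new coordinates, with $\|z\|^2=1-\theta$. Then [11] applies to $z$ and to $\sqrt\theta x\pm z$. The parallelogram law gives $\theta\,|\|Sx\|^2-1|\le2\epsilon$ with probability at least $1-3\delta$.

**Discussion on Theorems 1.2 and 1.3.** For one vector and $\epsilon\to0$, the optimal JL dimension is $(4+o(1))\epsilon^{-2}\log(1/\delta)$ [7]. Under (1.5), condition (1.6) shows that 1-hashing attains this dimension on all noisy inputs exactly when
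$$\sigma^2n\ge(2-o(1))\frac{\log(1/\delta)}{\epsilon\log m}.$$
For subspaces with $\delta$ and $m/d>1$ fixed, the transition occurs at
$$\sigma^2n=(1+o(1))\sqrt{\frac md}\,\frac{\log d}{\log\log d}.$$
Far below the transition we have $F\sim\tau$. There, in cases (a) and (b), Theorem 1.3 shows that 1-hashing is asymptotically optimal among all distributions on 1-sparse sign matrices.

Some questions remain open. Outside cases (a) and (b), for instance when $d\asymp\log(1/\delta)$, we obtain $\epsilon_*$ only up to constants. Our lower bounds assume (1.5) and Gaussian noise. They also concern the estimator $\|S\tilde x\|^2/(1+\sigma^2n)$, and a non-linear estimator might need less noise.

In summary, a single non-zero per column embeds every noisy subspace in the Gaussian dimension once (1.4) holds. In the regime (1.5) this amount of noise is necessary up to a constant, and in cases (a) and (b) the level at which hashing becomes as accurate as a Gaussian matrix is exactly (1.6).
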